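\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}_+}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eq}[1]{eq.~\ref{#1}}

\title{Convergence and universality of nonlinear Hebbian plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady states of nonlinear Hebbian plasticity are eigenvectors of input correlation tensors. We determine which learning rules can be relied on to reach one. For a single neuron with output $n$, positive inputs $x_i$, positive weights $J_i$ and synaptic scaling, we find the phase diagram of the rules $n^a x_i^b J_i^c$ of Ocker and Buice, with no structural assumption on the correlation tensor. If $c\le 1-a$, learning has a unique outcome. If $c\ge1$, a single synapse wins from almost every initial condition (at $c=1$, provided no two inputs are proportional). In between, learning converges if $b=1$ and is universal if $b\ge2$: for any dissipative dynamical system, some fixed distribution of inputs gives the weights the global attractor of an arbitrarily close copy of that system. In particular, online learning can fail to converge with probability one. We then classify all smooth Hebbian rules $f(n,x_i)$, allowing inputs of either sign. A rule linear in the input is a gradient flow, a rule linear in the output is a normalized linear flow, and every other rule is universal. One feedforward neuron in a stationary environment can therefore have arbitrarily complex weight dynamics.
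\end{abstract}

\section{Introduction}
Theories of unsupervised plasticity usually identify what a neuron learns with the steady states of its synaptic weights. For the linear Hebbian rule with synaptic scaling this is justified, because the weights converge to the first principal component of the input \cite{oja82,ojakarhunen}. Measured plasticity is nonlinear in pre- and postsynaptic activity \cite{sjostrom,pfister}, and an expansion of a general rule contains higher powers of both \cite{gerstner}.

Ocker and Buice \cite{ocker} studied rules with an output exponent $a$, an input exponent $b$ and a weight exponent $c$, as well as sums of such terms. They identified the steady states with generalized eigenvectors of higher-order input correlations. For $(b,c)=(1,0)$ and an orthogonally decomposable correlation tensor, they proved that its components are attractors and computed their basins. Their theorem on sums of terms has the same restrictions, and they treated $c\ne0$ for diagonal and rank one tensors. This leaves open the question on which the interpretation of all these steady states depends. For which rules does learning converge, whatever the input?

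Here we answer that question for the three-parameter family with positive inputs (theorem \ref{thm:phase}). There are sharp transitions at $a+c=1$ and at $c=1$. Between them, a presynaptic nonlinearity removes every constraint on the dynamics that is robust to small perturbations: we can prescribe the global attractor by choosing the input distribution. From the second transition on, an inequality between moments makes the flow expand volume. This forces winner-take-all behavior without the help of an objective function.

We then turn to arbitrary smooth Hebbian rules (theorem \ref{thm:general}). The linear Hebbian rule can be analyzed in two ways, as a gradient flow or as a linear flow. Each method extends to one family of nonlinear rules. We prove that every rule outside these two families is universal.

\section{Results}
We use the model of \cite{ocker}. A neuron has inputs $x\in\R^K$, weights $J\in\R^K$ and output $n=J^Tx$. At each step it receives an independent sample from a fixed input distribution, and its weights change according to
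\begin{equation}\label{eq:online}
J(t+1)=\frac{J(t)+\eta_t f}{\|J(t)+\eta_t f\|},\qquad f_i=f(n,x_i,J_i).
\end{equation}
In the limit of slow learning, the weights follow the averaged dynamics
\begin{equation}\label{eq:avg}
\dot J=\langle f\rangle-\lambda J,\qquad \lambda=J^T\langle f\rangle,
\end{equation}
on the unit sphere, where $\langle\cdot\rangle$ is the expectation over $x$. For $f_i=n^ax_i^bJ_i^c$, with $a,b$ positive integers and $c\in\R$, this reads
\begin{equation}\label{eq:abc}
\dot J_i=J_i^cF_i(J)-\lambda J_i,\qquad
F_i(J)=\langle x_i^bn^a\rangle=\sum_{j_1,\dots,j_a}\mu_{i j_1\dots j_a}J_{j_1}\cdots J_{j_a},
\end{equation}
where $\mu_{ij_1\dots j_a}=\langle x_i^bx_{j_1}\cdots x_{j_a}\rangle$ is the input correlation tensor.

\subsection{Attractors that are not steady states}\label{sec:def}
When $c=0$, the steady states of \eq{eq:abc} are the eigenvectors of $\mu$. Three synapses suffice to show that learning need not find one.

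Take $(a,b,c)=(2,2,0)$ and present the patterns $(3,1,0)$, $(0,3,1)$ and $(1,0,3)$ with equal probability. Let $\zeta=e^{2\pi i/3}$ and write $J_k\propto1+z\zeta^{-k}+\bar z\zeta^k$ for $k=0,1,2$. Pattern $k$ has output $n_k=3J_k+J_{k+1}$, and $F_k\propto 9n_k^2+n_{k-1}^2$. After a change of time, \eq{eq:abc} becomes
\[
\dot z=(2\xi_1\xi_2-1)z+\xi_2\bar\xi_1^{\,2}\bar z^2-2|\xi_1z|^2z,\qquad
\xi_1=\frac{3+\bar\zeta}{4},\quad \xi_2=\frac{9+\zeta}{10}.
\]
The linear coefficient is $(2-3\sqrt3\,i)/20$, so $z=0$ is repelling. At any other steady state, $r=2|\xi_1z|^2$ would satisfy $|2\xi_1\xi_2-1-r|^2=|\xi_1\xi_2|^2r/2$. This is the equation $r^2-\frac{1151}{3200}r+\frac{31}{400}=0$, which has no real root. By the Poincar\'e--Bendixson theorem, every positive initial weight vector other than the uniform one approaches a periodic orbit.

To describe how complicated the dynamics can become, we compare them with arbitrary dissipative systems.

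\begin{definition}
A \emph{target} is a smooth vector field $X$ on the closed unit ball $B\subset\R^d$, for any $d\ge1$, together with a tolerance $\theta>0$, such that $y^TX(y)<-\theta$ on $\partial B$. A vector field $V$ \emph{realizes} the target if there are a $C^1$ embedding $h$ of $B$ into the state space of $V$, a $C^1$ vector field $Y$ on $B$, and a constant $\omega>0$ such that
\begin{equation}\label{eq:realize}
\|Y-X\|_{C^1(B)}<\theta,\qquad V\circ h=\omega\,Dh\,Y,
\end{equation}
and $h(\cA_Y)$ is asymptotically stable for $V$. Here $\cA_Y$ is the global attractor of $Y$, the set of points whose backward trajectory stays in $B$. The realization is \emph{global} if $h(\cA_Y)$ attracts every trajectory of $V$. A learning rule is \emph{universal} if every target is realized by \eq{eq:avg} for some $K$ and some input distribution with finitely many patterns.
\end{definition}

The rule is fixed in this definition, and only the input depends on the target. The approximation is made once, in passing from $X$ to $Y$. On $h(B)$ the weights then follow $Y$ exactly and for all time.

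A universal rule produces every hyperbolic attractor of every smooth flow, up to orbit equivalence. To see this, embed a neighborhood of the attractor in a ball and extend the flow to a target that contracts the normal directions. Hyperbolic attractors survive $C^1$-small perturbations \cite{katok}, and an attractor within an attractor is an attractor \cite{conley}. The weights can thus have chaotic attractors of arbitrarily high dimension.

\subsection{Phase diagram of nonlinear Hebbian learning}
We call an input \emph{positive} if each $x_i>0$ almost surely and the moments of order $a+b$ are finite. This is the setting of firing rates and excitatory synapses. The set $\Sp$ of unit vectors with positive entries is then forward invariant, and \eq{eq:abc} is defined on it for every real $c$.

\begin{theorem}\label{thm:phase}
Let $a,b$ be positive integers and $c\in\R$, and consider \eq{eq:abc} on $\Sp$.
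\begin{enumerate}
\item If $c\le1-a$, then for every positive input there is exactly one steady state in $\Sp$, and every trajectory converges to it.
\item If $1-a<c<1$ and $b=1$, then for every positive input, every trajectory converges to a steady state in $\Sp$.
\item If $1-a<c<1$ and $b\ge2$, then the rule is universal. Moreover, every target is realized globally on $\Sp$ by a positive input with finitely many patterns.
\item If $c>1$, then for every positive input, almost every trajectory converges to a coordinate vector. The same holds for $c=1$ if no two inputs $x_i,x_j$ are almost surely proportional.
\end{enumerate}
\end{theorem}

\begin{remark}
Claims 1 and 2 follow by established methods (section \ref{sec:related}), and we include them to complete the diagram. Claims 3 and 4 are the new results. Some condition is needed at $c=1$, since two synapses with identical inputs then keep a constant ratio.
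\end{remark}

We prove theorem \ref{thm:phase} in appendix \ref{app:phase}. The obstacle in claim 3 is that $\mu$ is not an arbitrary tensor. The same activity $x_i$ determines how much synapse $i$ contributes to the output and how much it is potentiated. When $b\ge2$ these two roles can be separated. A few strongly active synapses in a large group add little to $n$, but they dominate the average of $x_i^b$. A pattern can therefore read the weight of one group and potentiate another. We use such patterns to couple groups indexed by the vertices of a hypercube, and we place the target on the slow manifold of a multiple pitchfork bifurcation.

Claim 4 rests on one inequality. With $G_i=F_i/\langle n^{a+b}\rangle^{a/(a+b)}$,
\begin{equation}\label{eq:cov}
\frac{\partial G_i}{\partial J_i}
=a\,\langle n^{a+b}\rangle^{b/(a+b)}\operatorname{Cov}_J\!\left(\Big(\frac{x_i}{n}\Big)^b,\ \frac{x_i}{n}\right)\ge0,
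\end{equation}
where the covariance is taken under the input distribution reweighted by $n^{a+b}$. For $c\ge1$, this says that the flow cannot contract volume in suitable coordinates. We deduce that only a null set of trajectories can keep two synapses.

The averaged dynamics omit sampling noise. That noise does not restore convergence, even when the learning rate decays.

\begin{corollary}\label{cor:online}
Let $b\ge2$ and $1-a<c<1$. There is a positive input with finitely many patterns for which:
\begin{enumerate}
\item There is exactly one steady state of \eq{eq:abc} in $\Sp$. It is linearly unstable, and almost no trajectory converges.
\item For every $J(1)\in\Sp$ and every learning rate $\eta_t=t^{-\nu}$ with $\frac12<\nu\le1$, the online weights of \eq{eq:online} fail to converge with probability one.
\end{enumerate}
\end{corollary}

\subsection{General Hebbian rules}
We next drop the power-law form. We call a smooth function $f(n,x)$ a \emph{Hebbian rule} if $f(n,0)=f(0,x)=0$, so that plasticity requires activity on both sides of the synapse. The rule may both potentiate and depress. In this section inputs are bounded, and inputs and weights may have either sign.

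\begin{theorem}\label{thm:general}
Let $f$ be a Hebbian rule, and consider \eq{eq:avg} with $f_i=f(n,x_i)$.
\begin{enumerate}
\item If $f=g(n)\,x$, the dynamics are a gradient flow for every input. Every trajectory approaches the set of steady states, and converges to a single one if $g$ is analytic.
\item If $f=n\,u(x)$, the dynamics are a normalized linear flow for every input. Every trajectory is asymptotic to a constant, periodic or quasiperiodic motion.
\item In every other case, $f$ is universal.
\end{enumerate}
\end{theorem}

The proof is in appendix \ref{app:general}. Rules of the first kind have no periodic orbits, and rules of the second kind have no chaotic attractors. Neither kind is universal, so the classification is exact. For the polynomial rules of \cite{ocker} without weight dependence, it can be read from the exponents.

\begin{corollary}
Let $f=\sum_mA_mn^{a_m}x^{b_m}$ be a finite sum with nonzero coefficients and distinct pairs $(a_m,b_m)$ of positive integers. Then $f$ is universal if and only if $\max_ma_m\ge2$ and $\max_mb_m\ge2$.
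\end{corollary}

The two nonlinearities need not occur in the same term, and their size is irrelevant. For example, $nx+\epsilon(n^2x+nx^2)$ is universal for every $\epsilon\ne0$, although none of its three terms is.

\section{Discussion}
We have characterized when nonlinear Hebbian learning can be described by its steady states. For the rules $n^ax_i^bJ_i^c$ with positive, pairwise nonproportional inputs, almost every trajectory converges for every such input exactly when $b=1$, $c\le1-a$ or $c\ge1$. These rules do compute generalized tensor eigenvectors, with no need for orthogonal decomposability. For $c\ge1$, however, the result is almost always a single synapse. For all remaining exponents, and for all Hebbian rules that are nonlinear in both activities, a convergence guarantee requires assumptions on the input.

One consequence concerns the interpretation of ongoing synaptic change. Such change need not reflect noise, recurrent connections or a changing environment. The averaged plasticity of one feedforward neuron can generate it.

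\subsection{Limitations and other learning rules}
Our universal inputs are designed for their targets. They use many synapses, whose number we have not estimated, and the attractors they produce are small and slow. The example in section \ref{sec:def} shows that oscillations also occur for simple inputs, but we do not know how common they are for natural ones. The realization in theorem \ref{thm:general} attracts an open set of initial weights, and we do not claim that it is global. Claims 1, 2 and 4 of theorem \ref{thm:phase} concern the averaged dynamics. We have not classified sums of terms with different weight dependence, or rules with purely pre- or postsynaptic terms.

\subsection{Related work}\label{sec:related}
The closest work is that of Ocker and Buice \cite{ocker}. For diagonal correlation tensors they found a change of stability at $a+c=1$, which is one of our two boundaries. The gradient structure of the rules $g(n)x$ is classical, and underlies their use for independent component analysis and receptive field formation \cite{hyvarinen,brito}. Weight dependence can be absorbed into a choice of metric \cite{wiskott}, which gives claim 2 of theorem \ref{thm:phase}. Claim 1 is a continuous-time form of nonlinear Perron--Frobenius theory \cite{friedland,gautier}.

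Dexheimer, Gaudlitz and Schmidt-Hieber \cite{dexheimer} proved winner-take-all convergence for a multiplicative spike-timing rule by relating it to noisy gradient descent. Claim 4 concerns a different family of rules and uses no gradient structure. The idea of deriving almost-everywhere convergence from volume expansion is familiar from Rantzer's dual Lyapunov theorem \cite{rantzer}.

Nonconvergent plasticity is known in other models. The BCM rule can oscillate or become chaotic when its sliding threshold is slow \cite{udeigwe}. Networks that mix synapses with opposite signs of plasticity can have chaotic learning dynamics \cite{ninou}. In our model, homeostasis is instantaneous and all synapses follow the same rule.

Smale embedded arbitrary dynamics in competing populations \cite{smale}. Our notion of universality follows the method of realization of vector fields of Pol\'a\v{c}ik \cite{polacik} and Vakulenko \cite{vakulenko}. Universality is known for the activity of recurrent networks \cite{funahashi93,vakulenko} and for replicator dynamics \cite{andrade}, where the coupling matrix can be chosen freely. Those results do not carry over to correlation tensors. Indeed, for $a=c=1$, \eq{eq:abc} is equivalent to a replicator equation, yet claim 4 shows that it almost always converges. Lemma \ref{lem:canonical} adapts the fast--slow constructions of that literature to the canonical models for multiple saddle-node and cusp bifurcations of Hoppensteadt and Izhikevich \cite{hoppensteadt}. Our hypercube coupling is the noise operator of Boolean analysis \cite{odonnell}.

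\appendix
\section{Appendix}

\subsection{Notation and two lemmas}
Powers and other scalar functions of a vector act elementwise. An overline denotes the mean of a vector's entries, and $e_i$ is a coordinate vector. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. Throughout, we fix a target $(X,\theta)$.

We say that $V$ realizes the target \emph{in a compact set $\Omega$} if \eq{eq:realize} holds, $h(B)$ lies in the interior of $\Omega$, and every point whose backward trajectory stays in $\Omega$ belongs to $h(B)$. The set $I$ of such points is then equal to $h(\cA_Y)$.

This implies realization in the sense of section \ref{sec:def}. Let $U\subset\Omega$ be an open neighborhood of $I$. If trajectories starting arbitrarily close to $I$ could leave $U$, their first exit times would tend to infinity, and their exit points would accumulate at a point of $I\cap\partial U$. This set is empty. So trajectories starting near $I$ stay in $U$, and their limit sets lie in $I$.

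We call the realization in $\Omega$ \emph{robust} if, for each neighborhood of $\Omega$, every field sufficiently $C^1$-close to $V$ on that neighborhood also realizes the target in $\Omega$. Robust realization is preserved by smooth changes of coordinates, by multiplication of $V$ by a positive constant, and by $C^1$-small perturbations. It is also preserved by adding fast stable variables.

\begin{lemma}\label{lem:fast}
Suppose that $W$ realizes the target robustly in $\Omega\subset\R^m$, and let $\Omega'\subset\R^k$ be a closed ball about $0$. Suppose that, on a neighborhood of $\Omega\times\Omega'$, the maps $P_\epsilon,Q_\epsilon$ converge in $C^1$ to $P_0,Q_0$ as $\epsilon\to0$, with
\[
P_0(y,0)=W(y),\qquad s^TQ_0(y,s)\le-\gamma\|s\|^2.
\]
Then for all small $\epsilon>0$, the system $\dot y=\epsilon P_\epsilon(y,s)$, $\dot s=Q_\epsilon(y,s)$ realizes the target robustly in $\Omega\times\Omega'$.
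\end{lemma}

\begin{proof}
We use the persistence theorem \cite{fenichel,hps} in the following form. Let a $C^1$ field have a compact, boundaryless, attracting, normally hyperbolic invariant manifold. Then there is a neighborhood $U$ of it such that every $C^1$-nearby field has a $C^1$-nearby invariant manifold, which contains all backward trajectories that stay in $U$.

Choose a cutoff $\chi(y)\in[0,1]$ that equals 1 near $\Omega$ and is supported where the hypotheses hold. Replace $P_\epsilon$ by $\chi P_\epsilon$ and $Q_\epsilon$ by $\chi Q_\epsilon-(1-\chi)\gamma s$, and regard $y$ as a point of a large torus. At $\epsilon=0$, the torus $s=0$ consists of equilibria and is normally attracting. For small $\epsilon$ there is therefore an invariant graph $s=s_\epsilon(y)$, with $s_\epsilon\to0$ in $C^1$.

In $\Omega\times\Omega'$ we have $\frac{d}{dt}\|s\|\le-\gamma\|s\|+\|Q_\epsilon-Q_0\|_\infty$. A backward trajectory that stays in this set thus has $\|s\|\le\|Q_\epsilon-Q_0\|_\infty/\gamma$. For small $\epsilon$ it stays in $U$, so it lies on the graph. Near $\Omega$, the dynamics on the graph are $\dot y=\epsilon P_\epsilon(y,s_\epsilon(y))$, and $P_\epsilon(y,s_\epsilon(y))\to W(y)$ in $C^1$. These dynamics realize the target in $\Omega$, with some embedding $h$. The full system then realizes it in $\Omega\times\Omega'$, with the embedding $(h,s_\epsilon\circ h)$.

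Perturbations of $C^1$ size at most $\epsilon^2$ can be absorbed into $P_\epsilon$ and $Q_\epsilon$, and the argument is uniform over them. This gives robustness.
\end{proof}

\begin{lemma}\label{lem:canonical}
Each of the following holds for some $m\ge2$, $q\in\R^m$ and $L\in\R^{m\times m}$.
\begin{enumerate}
\item Given $k_0\ne0$, the field $q+Lz+k_0z^2$ realizes the target robustly in some compact set.
\item The field $q+Lz-z^3$ realizes the target robustly in every sufficiently large ball.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $X$ smoothly to $\R^d$ so that $y^TX<0$ for $\|y\|\ge1$ and $X=-y^3$ for $\|y\|\ge2$. Suppose that a field $W_0$ satisfies
\begin{equation}\label{eq:W0}
\|W_0-X\|_{C^1(B)}<\theta,\qquad y^TW_0(y)<0\quad\text{for }1\le\|y\|\le R,
\end{equation}
where $R>1$. Then $W_0$ realizes the target robustly in the ball of radius $R$, with $h$ the identity.

\underline{Claim 1.} The functions $\sqrt{1+\beta^Ty}$ with $\|\beta\|\le1/4$ span a dense subspace of $C^1(\{\|y\|\le3\})$. Indeed, their derivatives in $\beta$ at $0$ lie in the closed span and give every monomial. So \eq{eq:W0} holds with $R=2$ for some $W_0=H\sqrt{\ell(y)}$, where $H$ is a matrix and $\ell$ is an affine map whose entries are at least $1/4$ for $\|y\|\le3$. Consider
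\[
\dot y=\epsilon Hu+\epsilon^2y^2,\qquad \dot u=\ell(y)-u^2.
\]
In the coordinates $y$ and $s=u-\sqrt{\ell(y)}$, lemma \ref{lem:fast} applies. The entries of $Q_0$ are $-2\sqrt{\ell_j}\,s_j-s_j^2$, and we take $\Omega'$ of radius $1/4$. Fix a small $\epsilon$. Each equation contains the square of its own variable with a nonzero coefficient. Rescaling each variable makes that coefficient $k_0$.

\underline{Claim 2.} Let $\sigma$ be the inverse function of $u\mapsto u+u^3$. We first prove a weighted form of a standard approximation theorem \cite{funahashi89}. Let $\mathcal N$ be the closed span of the functions $\sigma(\ell(y))$, with $\ell$ affine and scalar, in the norm
\[
\|g\|_*=\sup_y\frac{|g(y)|+\|\nabla g(y)\|}{1+\|y\|}.
\]
A sequence that is bounded in $C^1(\R^d)$ and converges locally in $C^1$ also converges in this norm.

The function $\phi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ is not identically zero. Both $\phi$ and $\phi'$ are $O((1+|t|)^{-5/3})$, because $\sigma''$ is. Choose $\nu\ne0$ at which the Fourier transform $\hat\phi$ is nonzero. The sums
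\[
N^{-1}\sum_{|j|\le N^2}e^{i\nu j/N}\phi(t-j/N)
\]
are bounded in $C^1(\R)$ and converge locally in $C^1$ to $\hat\phi(\nu)e^{i\nu t}$. Hence $\mathcal N$ contains every sinusoid on $\R^d$ and, by Fourier series, every smooth periodic function. Periodizing with a growing period shows that it contains every smooth function of compact support.

Apply this to the entries of $X+y^3$. Since $y^TX\le-\gamma\|y\|^4$ for $\|y\|\ge1$, we obtain a field $W_0=H\sigma(\ell(y))-y^3$ that satisfies \eq{eq:W0} for every $R$. Consider
\[
\dot y=\epsilon(Hu-y^3),\qquad \dot u=\ell(y)-u-u^3.
\]
There is a cube, independent of $\epsilon>0$, outside which $\|(y,u)\|_\infty$ strictly decreases. With $s=u-\sigma(\ell(y))$ we have $s^TQ_0\le-\|s\|^2$ everywhere. We can therefore apply lemma \ref{lem:fast} with a set $\Omega\times\Omega'$ whose interior contains the cube. Fix a small $\epsilon$.

Now take any compact set containing $\Omega\times\Omega'$. By the decrease of $\|(y,u)\|_\infty$, a backward trajectory that stays in it must stay in $\Omega\times\Omega'$. The same holds for all nearby fields. The realization is thus robust in the larger set too. Finally, $z=(\sqrt\epsilon\,y,u)$ puts the system in the stated form.
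\end{proof}

\subsection{Proof of theorem \ref{thm:phase}}\label{app:phase}
We begin with a change of variables for $c<1$. Let
\[
\kappa=\frac{a}{1-c},\qquad v=J^{1-c}\big/\,\overline{J^{1-c}},\qquad \Phi(v)=F\big(v^{1/(1-c)}\big).
\]
The map $\Phi$ is homogeneous of degree $\kappa$. On the simplex $\{v>0,\ \bar v=1\}$, \eq{eq:abc} becomes
\begin{equation}\label{eq:v}
\dot v=\rho(v)\big(\Phi(v)-\overline{\Phi(v)}\,v\big),\qquad
\rho(v)=(1-c)\big\|v^{1/(1-c)}\big\|^{1-a-c}.
\end{equation}
It follows that
\[
\frac{d}{dt}\frac{v_i}{v_j}=\frac{\rho\,\Phi_j}{v_j}\left(\frac{\Phi_i}{\Phi_j}-\frac{v_i}{v_j}\right).
\]
Since $\Phi$ is continuous and positive on the closed simplex, the ratios $\Phi_i/\Phi_j$ are bounded by some $R_0$. The compact set on which all $v_i/v_j\le R_0+1$ is then forward invariant and absorbing. So \eq{eq:v} has a global attractor $\cG$. It is compact and asymptotically stable, it attracts every trajectory, and it is the union of the complete trajectories with compact closure in the open simplex.

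We will use the following \emph{extremal principle} several times. If $v$ maximizes $v_i/v_j$ over $\cG$, then the derivative above vanishes at $v$, so
\begin{equation}\label{eq:extremal}
v_i/v_j=\Phi_i(v)/\Phi_j(v).
\end{equation}
These facts also hold for $\Phi(v)=Av^\kappa$, where $A$ is any matrix with positive entries.

\begin{proof}[Proof of claim 1]
Here $\kappa\le1$. Brouwer's theorem, applied to $\Phi/\overline\Phi$, gives a positive steady state $v^*$. Put $r_i=v_i/v_i^*$, and maximize $r_i/r_j$ over $i$, $j$ and $v\in\cG$. At the maximum, $r_jv^*\le v\le r_iv^*$. Each entry of $\Phi$ is strictly increasing in every variable. If $r_i>r_j$, it follows that $\Phi_i(v)<r_i^\kappa\Phi_i(v^*)$ and $\Phi_j(v)>r_j^\kappa\Phi_j(v^*)$. Then \eq{eq:extremal} gives $r_i/r_j<(r_i/r_j)^\kappa$, which is impossible. Hence $\cG=\{v^*\}$.
\end{proof}

\begin{proof}[Proof of claim 2]
For $b=1$, $F$ is the Euclidean gradient of $\langle n^{a+1}\rangle/(a+1)$. In the metric $\sum_iJ_i^{-c}dJ_i^2$, the gradient of this function has entries $J_i^cF_i$, and the gradient of $\sum_iJ_i^{2-c}$ is $(2-c)J$. Project the trajectory radially onto the surface $\sum_iJ_i^{2-c}=1$. Up to a change of time, it is then a trajectory of an analytic gradient flow. It stays in a compact set, so it converges by \L ojasiewicz's theorem \cite{loj}.
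\end{proof}

\begin{proof}[Proof of claim 3]
Here $\kappa>1$. We first realize the target with $\Phi(v)=Av^\kappa$, and then approximate this $\Phi$ using an input distribution.

\underline{Step 1: the coupling matrix.} Take $W(z)=q+Lz-z^3$ on $\R^m$ from lemma \ref{lem:canonical}. Index the entries of $v$ by $\alpha\in\{-1,1\}^m$. For $S\subset\{1,\dots,m\}$, let $\chi_S(\alpha)=\prod_{i\in S}\alpha_i$ and $\hat g_S=\overline{g\chi_S}$. We write $\chi_i$ and $\hat g_i$ when $S=\{i\}$. Put $k_0=(\kappa^2-1)/3$ and $A=T+E$, where
\[
T_{\alpha\beta}=2^{-m}\prod_{i=1}^m\Big(1+\frac{\alpha_i\beta_i}{\kappa}\Big),\qquad
Eg=k_0\sum_i\Big(\epsilon^3q_i\,\bar g+\frac{\epsilon^2}{\kappa}\sum_jL_{ij}\hat g_j\Big)\chi_i.
\]
The entries of $T$ are positive, and so are those of $A$ for small $\epsilon$. We have $T\chi_S=\kappa^{-|S|}\chi_S$. With $g=v^\kappa$, \eq{eq:v} therefore reads
\begin{equation}\label{eq:fourier}
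\rho^{-1}\frac{d\hat v_S}{dt}=\kappa^{-|S|}\hat g_S-\bar g\,\hat v_S+\widehat{(Eg)}_S.
\end{equation}

\underline{Step 2: the size of the global attractor.} In this step, constants are independent of $\epsilon$. For a positive vector $g$, let $M(g)$ be the maximum of $|g_\alpha-g_\beta|/(g_\alpha+g_\beta)$ over the edges $\alpha\beta$ of the hypercube. We need three estimates.

First, $M(v^\kappa)=\Theta(M(v))$, where $\Theta(r)=\tanh(\kappa\operatorname{artanh}r)$ and $\Theta(1)=1$. We have
\begin{equation}\label{eq:Theta}
\Theta(r)/\kappa=r-k_0r^3+O(r^5).
\end{equation}
Concavity of $\tanh$ gives $\Theta(r)<\kappa r$ on $(0,1]$. So $\Theta(r)/\kappa\le r-\gamma r^3$ on $[0,1]$.

Second, $M(Tg)\le M(g)/\kappa$. Indeed, the sum of $Tg$ over an edge is a weighted average of the sums of $g$ over parallel edges. The difference of $Tg$ across that edge is $1/\kappa$ times the same average of the differences.

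Third, $|\hat g_j|\le M(g)\bar g$, so $\|Eg\|_\infty\le C(\epsilon^3+\epsilon^2M(g))\bar g$. Each entry of $Tg$ is at least $\gamma\bar g$. Hence $M(Ag)\le M(Tg)+C(\epsilon^3+\epsilon^2M(g))$.

Let $v$ maximize $M$ over $\cG$, and call the maximum $r$. By \eq{eq:extremal},
\[
r\le M(Av^\kappa)\le r-\gamma r^3+C(\epsilon^3+\epsilon^2r).
\]
Thus $r=O(\epsilon)$, and $v=\one+O(\epsilon)$ on all of $\cG$. For $|S|\ge2$, the right side of \eq{eq:fourier} is then $(\kappa^{1-|S|}-1)\hat v_S+O(\epsilon^2)$ on $\cG$. It vanishes where $|\hat v_S|$ is largest, so $\hat v_S=O(\epsilon^2)$ on $\cG$. Define coordinates $(z,s)$ by
\[
v=\pi+\epsilon^2s,\qquad \pi=\prod_i(1+\epsilon z_i\chi_i),\qquad s=\sum_{|S|\ge2}s_S\chi_S.
\]
We have shown that $\cG$ is bounded in these coordinates, uniformly in $\epsilon$.

\underline{Step 3: the dynamics near the attractor.} For bounded $(z,s)$,
\[
v^\kappa=\overline{\pi^\kappa}\prod_i\big(1+\Theta(\epsilon z_i)\chi_i\big)+\kappa\epsilon^2s+\kappa(\kappa-1)\epsilon^3s\sum_jz_j\chi_j+O(\epsilon^4).
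\]
Here $\overline{\pi^\kappa}=1+O(\epsilon^2)$, and the second and third terms have mean zero. Inserting this into \eq{eq:fourier} and using \eq{eq:Theta} gives
\begin{align*}
\dot z_i&=\epsilon^2\rho(\one)\Big(k_0W_i(z)+(\kappa-1)\sum_{j\ne i}s_{\{i,j\}}z_j+O(\epsilon)\Big),\\
\dot s_S&=-\rho(\one)\big(1-\kappa^{1-|S|}\big)s_S+O(\epsilon).
\end{align*}
The errors are Taylor remainders of smooth functions of $(z,s,\epsilon)$, so these estimates hold in $C^1$ on compact sets. Apply lemma \ref{lem:fast}, with small parameter $\epsilon^2$, on a product of balls larger than the bound of step 2. Fix a small $\epsilon$. Then \eq{eq:v} with $\Phi=Av^\kappa$ realizes the target robustly in a compact set $\Omega$, and its global attractor lies in the interior of $\Omega$.

\underline{Step 4: the input distribution.} Let $k\ge2$ be an integer and $N$ a multiple of $k^3$. Give the neuron a group of $N$ synapses for each vertex of the hypercube, so that $K=2^mN$. To generate a pattern, draw a pair $(\alpha,\beta)$ with probability proportional to $A_{\alpha\beta}$. Then draw a uniformly random subset $I$ of group $\alpha$ of size $N/k^3$, and set
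\begin{equation}\label{eq:input}
x_i=k^{-1}+\one[i\in\text{group }\beta]+k^2\,\one[i\in I].
\end{equation}
This distribution is invariant under permutations within groups. The set $\Sigma$ of weights that are constant on each group is therefore invariant. Write $w_\alpha$ for the common weight in group $\alpha$. On $\Sigma$ the output does not depend on $I$:
\[
n/N=w_\beta+k^{-1}\Big(w_\alpha+\sum_{\alpha'}w_{\alpha'}\Big).
\]
Because $b\ge2$, we also have
\begin{equation}\label{eq:write}
k^{3-2b}\langle x_i^b\mid\alpha,\beta\rangle\longrightarrow\one[i\in\text{group }\alpha]\qquad(k\to\infty).
\end{equation}
Up to a constant factor, the restriction of $F$ to $\Sigma$ is thus a polynomial map that does not depend on $N$ and whose coefficients converge to those of $Aw^a$. Up to a constant change of time, the dynamics on $\Sigma$ are given by \eq{eq:v} in $2^m$ variables, with a map $\Phi_k$ that tends to $Av^\kappa$. The convergence is uniform on the closed simplex, and is $C^1$ on compact subsets of the open simplex.

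For large $k$, these dynamics realize the target in $\Omega$. Their global attractors $\cG_k$ lie in a common compact subset of the open simplex, by \eq{eq:extremal}. Any limit point of the $\cG_k$ lies on a complete trajectory of the limiting system within that compact set, and hence in the interior of $\Omega$. So for large $k$ we have $\cG_k\subset\Omega$, which gives $\cG_k=h(\cA_Y)$. Fix such a $k$.

\underline{Step 5: the groups synchronize.} It remains to show that, for large $N$, the global attractor $\cG$ of the full system lies in $\Sigma$. In this step, constants are independent of $N$. All inputs lie between $k^{-1}$ and $k^2+2$, so $F_i/F_j\le C$ for all $i,j$. By \eq{eq:extremal}, $v_i/v_j\le C$ and $J_i/J_j\le C$ on $\cG$.

Let $i$ and $j$ belong to the same group. Exchanging $x_i$ with $x_j$ preserves the input distribution and changes the output to
\[
n'=n-(J_i-J_j)(x_i-x_j).
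\]
Thus $F_i=\langle x_i^bn^a\rangle$ and $F_j=\langle x_i^b(n')^a\rangle$. On $\cG$ we have $n'\ge\gamma KJ_j$, so $|n/n'-1|\le(C/K)|J_i/J_j-1|$. Therefore
\[
\left|\frac{\Phi_i}{\Phi_j}-1\right|\le\frac CK\left|\frac{v_i}{v_j}-1\right|\quad\text{on }\cG.
\]
Once $K>C$, \eq{eq:extremal} shows that the maximum of $v_i/v_j$ on $\cG$ equals 1. The same holds for $v_j/v_i$. So $\cG\subset\Sigma$, and $\cG=\cG_k=h(\cA_Y)$.
\end{proof}

\begin{proof}[Proof of claim 4]
Let $Z=\langle n^{a+b}\rangle^{a/(a+b)}$ and $G=F/Z$. The map $G$ is homogeneous of degree zero, and it is smooth and positive on the closed orthant without the origin. So $0<g_-\le G_i\le g_+$ for some constants $g_\pm$. Differentiating gives
\[
\partial_iG_i=\frac aZ\left(\langle x_i^{b+1}n^{a-1}\rangle-\frac{\langle x_i^bn^a\rangle\langle x_in^{a+b-1}\rangle}{\langle n^{a+b}\rangle}\right),
\]
which is the identity in \eq{eq:cov}. Both arguments of that covariance are strictly increasing functions of $x_i/n$. The covariance is therefore nonnegative, and it vanishes only if $x_i/n$ is almost surely constant.

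We study the unnormalized system
\begin{equation}\label{eq:y}
dy_i/ds=y_i^cG_i(y),\qquad y>0.
\end{equation}
The direction $J=y/\|y\|$ solves \eq{eq:abc} in the time defined by $dt/ds=\|y\|^{c-1}/Z(J)$. For $c=1$ the two times are comparable. For $c>1$ we will see that $y$ blows up, and then $t\to\infty$ because $d\log\|y\|/dt=\lambda$ is bounded. It suffices to show that, for almost every $y(0)$, the direction of $y$ converges to a coordinate vector.

\underline{Case 1: $c>1$.} Put $u_i=y_i^{1-c}/(c-1)$. Then $du/ds=-G$, and the divergence in these coordinates is $\sum_iy_i^c\partial_iG_i\ge0$. Each coordinate decreases at a speed between $g_-$ and $g_+$, so $u$ reaches a point on the boundary of the orthant in finite time. If exactly one coordinate vanishes there, then $J$ converges to the corresponding coordinate vector.

Fix $i\ne j$ and $R>1$. Let $\mathcal E$ be the set of initial points in $(1/R,R)^K$ for which $u_i$ and $u_j$ both vanish at the final point. Their trajectories last for a time of at most $R/g_-$. For $\delta<1/R$, each spends a time of at least $\delta/g_+$ in the set $\{u\in(0,R)^K:u_i,u_j\le\delta\}$, which has volume $\delta^2R^{K-2}$. The flow does not contract volume, so the initial points that are in this set at any given time have volume at most $\delta^2R^{K-2}$. Integrating over time,
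\[
|\mathcal E|\,\delta/g_+\le\delta^2R^{K-1}/g_-.
\]
Letting $\delta\to0$ gives $|\mathcal E|=0$.

\underline{Case 2: $c=1$.} Put $u=\log y$ and $p=y/\sum_iy_i$. Then $du/ds=G(p)$ is a complete flow on $\R^K$, with divergence $\Delta(p)=\sum_ip_i\partial_iG_i(p)$. No two inputs are proportional. Hence $\Delta$ vanishes only at the vertices of the closed simplex, and $\partial_iG_i(e_j)>0$ for $i\ne j$. By compactness,
\begin{equation}\label{eq:Delta}
\Delta(p)\ge\gamma\,(1-\max_ip_i).
\end{equation}
Let $D(s)=\int_0^s\Delta$. We will show that $D(\infty)<\infty$ for almost every trajectory. Since $\Delta(p(s))$ is Lipschitz in $s$, it then tends to zero, and $p$ converges to a vertex by \eq{eq:Delta}.

Liouville's formula gives, for every $\varphi\ge0$,
\begin{equation}\label{eq:liouville}
\int e^{D(s)}\varphi(u(s))\,du(0)=\int\varphi(u)\,du.
\end{equation}
The speed of $u$ is bounded, so the integral of $e^{D(s)}$ over a ball of initial conditions is at most $C(1+s)^K$. Apply Markov's inequality and the Borel--Cantelli lemma at integer times. Since $D$ is nondecreasing, almost every trajectory has $D(s)=O(\log s)$.

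Fix such a trajectory. For now, constants may depend on it. Since $\liminf\Delta=0$, the limit set of $p$ contains a vertex. Among the vertices in this limit set, choose $e_j$ with the smallest $\langle x_j^{a+b}\rangle$. If $e_k$ is another one, H\"older's inequality is strict and gives $\langle x_j^bx_k^a\rangle<\langle x_k^{a+b}\rangle$. That is, $G_j(e_k)<G_k(e_k)$. It follows that for all large $s$,
\begin{equation}\label{eq:logp}
\frac{d}{ds}\log p_j=G_j-\sum_ip_iG_i\le-\gamma(1-p_j)+C\Delta(p).
\end{equation}
Indeed, near $e_j$ the left side is $O(1-p_j)$, and \eq{eq:Delta} applies. Near the other vertices in the limit set, the left side is below a negative constant. The trajectory eventually avoids neighborhoods of the remaining vertices, and elsewhere $\Delta$ is bounded below.

Call a time $s$ \emph{good} if $p_j(s)\ge1/2$. There are arbitrarily large good times. Integrating \eq{eq:logp} shows that at every good time
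\[
\int_0^s(1-p_j)\le C(1+D(s))=O(\log s).
\]
So the times before a good time $s$ that are not good have measure $O(\log s)$. In particular, the first good time after a large time $s_0$ is at most $2s_0$, and the good times have density one. Since $G$ is Lipschitz on the simplex, every good time also satisfies
\begin{equation}\label{eq:tube}
\|u(s)-sG(e_j)\|\le C(1+D(s)).
\end{equation}

Now fix $j$, an integer $C$ and a ball of initial conditions. Let $\mathcal E$ be the set of points in the ball for which $D(s)\to\infty$ and \eq{eq:tube} holds on a set of times of density one. Let $\mathcal E_s\subset\mathcal E$ be the subset for which \eq{eq:tube} holds at time $s$. Taking $\varphi(u)=(1+\|u-sG(e_j)\|)^{-K-1}$ in \eq{eq:liouville} gives
\[
\int_{\mathcal E_s}\frac{e^{D(s)}}{(1+C+CD(s))^{K+1}}\,du(0)\le\int_{\R^K}\frac{du}{(1+\|u\|)^{K+1}}<\infty.
\]
The integrand on the left tends to infinity pointwise on $\mathcal E$, which has finite measure. So $|\mathcal E_s|\to0$. On the other hand, the time average of $|\mathcal E_s|$ tends to $|\mathcal E|$, by Fubini's theorem and dominated convergence. Hence $|\mathcal E|=0$. A countable union over $j$, $C$ and balls shows that $D(\infty)<\infty$ almost everywhere.
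\end{proof}

\subsection{Proof of corollary \ref{cor:online}}
\begin{proof}
Apply claim 3 of theorem \ref{thm:phase} to the planar target $X(y)=(1-2\|y\|^2)y+(-y_2,y_1)$. For a small tolerance, $Y$ has exactly one zero, which is a hyperbolic source. Every steady state in $\Sp$ belongs to the global attractor. So there is exactly one, $J^*$, and its Jacobian has an eigenvalue with positive real part. By the center-stable manifold theorem \cite{hps}, the initial conditions that converge to $J^*$ form a null set. This proves claim 1.

The online weights cannot converge to the boundary of $\Sp$. Suppose that $J_i\to0$ while $J_j$ has a positive limit. Each step multiplies $J_i/J_j$ by
\[
\frac{1+\eta_tn^ax_i^bJ_i^{c-1}}{1+\eta_tn^ax_j^bJ_j^{c-1}},
\]
which eventually exceeds 1 for every pattern. This is a contradiction.

In a chart near any point of $\Sp$, the recursion has the form
\[
J(t+1)=J(t)+\eta_t\big(V(J(t))+\xi_{t+1}\big)+O(\eta_t^2),
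\]
where $V$ is the smooth averaged field and the $\xi_t$ are bounded martingale differences. Since $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, martingale convergence shows that a limit in $\Sp$ is almost surely a zero of $V$. Such a recursion converges to a linearly unstable zero with probability zero, provided the conditional covariance of $\xi_{t+1}$ is uniformly positive definite near that zero (\cite[theorem 1]{brandiere}; see also \cite{pemantle}).

At $J^*$, the noise is the tangential part of the vector with entries $n^ax_i^b(J_i^*)^c$. It therefore suffices that the vectors $x^b$ from \eq{eq:input} span $\R^K$. Exchanging one element of $I$ shows that their span contains $e_i-e_j$ for all $i,j$ in the same group. By \eq{eq:write}, it contains all vectors that are constant on groups, if $k$ was chosen large enough. This proves claim 2.
\end{proof}

\subsection{Proof of theorem \ref{thm:general}}\label{app:general}
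\begin{proof}[Proof of claims 1 and 2]
If $f=g(n)x$, then \eq{eq:avg} is the gradient flow on the sphere of $\langle\int_0^ng\rangle$. Its limit sets consist of steady states. If $g$ is analytic then so is this function, because the inputs are bounded, and each trajectory converges \cite{loj}.

If $f=nu(x)$, then $J(t)$ is the direction of $e^{tM}J(0)$, where $M_{ij}=\langle u(x_i)x_j\rangle$. By the Jordan form, $e^{tM}J(0)=t^le^{rt}\big(\sum_ke^{i\nu_kt}w_k+o(1)\big)$ for some $l$, $r$, distinct real $\nu_k$, and linearly independent $w_k\in\mathbb C^K$. The sum is quasiperiodic and bounded away from zero.
\end{proof}

\begin{proof}[Proof of claim 3]
Let $g(n)=\partial_xf(n,0)$. To each finite list $\xi_1,\dots,\xi_l$ of real numbers with sum zero, associate the function
\[
\psi(n)=\frac1l\sum_{k=1}^lf(n,\xi_k).
\]
A continuous function whose sum over every such list vanishes is additive, and hence linear. Since $f$ is not linear in $x$, some $\psi$ is not identically zero. We fix a list according to the following two cases.

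\emph{Case A:} some $\psi$ has $\psi''\not\equiv0$. Fix it, and choose $n_1$ with $\psi'(n_1)\psi''(n_1)\ne0$.

\emph{Case B:} every $\psi$ has $\psi''\equiv0$. Fix a nonzero $\psi$. Since $\psi(0)=0$, it is a nonzero multiple of $n$. In this case $\partial_n^2f$ is linear in $x$, so $\partial_n^2f=g''(n)x$. As $f(0,x)=0$ and $f$ is not linear in $n$, we can choose $n_1$ with $g''(n_1)\ne0$.

\underline{Step 1: an auxiliary network.} Put $\iota=0$ in case A and $\iota=1$ in case B. For affine functions $\ell_i$ on $\R^m$, consider
\begin{equation}\label{eq:net}
\dot y_i=-y_i+\psi(\ell_i(y))+\iota\,g(y_i).
\end{equation}
In case A, write $y_i=\psi(n_1)+\epsilon z_i$ and take
\[
\ell_i=n_1+\frac{\epsilon z_i+\epsilon^2(q+Lz)_i}{\psi'(n_1)},\qquad k_0=\frac{\psi''(n_1)}{2\psi'(n_1)^2}.
\]
In case B, $\psi(\ell_i)$ can be any affine function. Write $y_i=n_1+\epsilon z_i$ and take
\[
\psi(\ell_i)=y_i-g(n_1)-\epsilon g'(n_1)z_i+\epsilon^2(q+Lz)_i,\qquad k_0=\frac{g''(n_1)}2.
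\]
In both cases, Taylor expansion gives $\dot z=\epsilon\big(q+Lz+k_0z^2+O(\epsilon)\big)$, in $C^1$ on compact sets. Choose $m$, $q$ and $L$ by lemma \ref{lem:canonical}, and fix a small $\epsilon$. Then \eq{eq:net} realizes the target robustly in some compact set.

\underline{Step 2: synaptic scaling.} Let $w=(w_0,\dots,w_m)$ be a unit vector. Choose $n_0$ with $\psi(n_0)\ne0$, and let $\varsigma$ be the sign of $\psi(n_0)$. For small $\delta>0$, use the chart
\[
w=\big(\varsigma\sqrt{1-\delta^2\|y\|^2},\ \delta y\big).
\]
The vector $r_i=(\varsigma\ell_i(0),\nabla\ell_i/\delta)$ satisfies $r_i^Tw=\ell_i(y)+O(\delta^2)$. Define
\[
\cF(w)=\frac{\psi(\varsigma n_0w_0)}{|\psi(n_0)|}\,e_0+\delta\sum_{i=1}^m\Big(\psi(r_i^Tw)+\iota\,g(w_i/\delta)\Big)e_i.
\]
For bounded $y$ we have $w^T\cF=1+O(\delta^2)$, and the field $\dot w=\cF-(w^T\cF)w$ differs from \eq{eq:net} by $O(\delta^2)$ in $C^1$. Fix a small $\delta$. This field then realizes the target robustly in a compact subset $\Omega$ of the sphere, on which $w^T\cF>1/2$.

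The map $\cF$ is a finite sum of terms of two types,
\begin{equation}\label{eq:types}
p\,g(r^Tw)\,r\qquad\text{and}\qquad p\,\psi(r^Tw)\,e_\alpha,
\end{equation}
with $p>0$ and $r\in\R^{m+1}$. The terms of the first type have $r=e_i/\delta$ and $p=\delta^2$.

\underline{Step 3: the input distribution.} Let $N$ be a multiple of $l$. Give the neuron $m+1$ groups of $N$ synapses, indexed by $\beta=0,\dots,m$. For each term in \eq{eq:types}, we add one component to the input distribution.
\begin{enumerate}
\item For a term of the first type, set $x_i=r_\beta/\sqrt N$ throughout each group $\beta$, where $r_\beta$ is entry $\beta$ of that term's vector $r$. Give this pattern mass $p$.
\item For a term of the second type, start from the pattern defined by the same formula. To the inputs of group $\alpha$, add a uniformly random arrangement of $N/l$ copies of the list $\xi$. Give this component total mass $p/\sqrt N$.
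\end{enumerate}
Normalizing the masses to sum to one only rescales time, so we leave them unnormalized.

The distribution is invariant under permutations within groups. So the set $\Sigma$ of weights with $J_i=w_\beta/\sqrt N$ in each group $\beta$ is invariant. On $\Sigma$, every pattern of a component has output $n=r^Tw$, because the list has sum zero. The dynamics there are $\dot w=\cF^N-(w^T\cF^N)w$, where $\cF^N_\beta=\sqrt N\langle f(n,x_i)\rangle$ for $i$ in group $\beta$.

We now use $f(n,0)=0$. A component of the first type contributes $p\sqrt Nf(n,r_\beta/\sqrt N)$ to $\cF_\beta^N$, and this tends to $p\,g(n)r_\beta$. A component of the second type contributes a quantity that tends to $p\,\psi(n)$ if $\beta=\alpha$, and to zero otherwise. Hence $\cF^N\to\cF$ in $C^1$. For large $N$, the dynamics on $\Sigma$ realize the target in $\Omega$, with $\lambda>1/2$ there.

\underline{Step 4: the groups synchronize.} Let $\tilde\Omega$ be the set of unit vectors within distance $\delta_N$ of $\Sigma$ whose nearest point on $\Sigma$ lies in $\Omega$. Choose $\delta_N>0$ so small that, on $\tilde\Omega$, we have $\lambda\ge1/4$ and the outputs of all patterns are bounded independently of $N$.

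Let $i$ and $j$ belong to the same group. Patterns of the first type drive these two synapses equally. For those of the second type, exchanging $x_i$ with $x_j$ turns $f(n,x_j)$ into $f(n',x_i)$, where $|n-n'|\le C|J_i-J_j|$. These patterns have total mass $O(N^{-1/2})$. So on $\tilde\Omega$,
\[
\frac{d}{dt}|J_i-J_j|\le\Big(-\frac14+\frac{C}{\sqrt N}\Big)|J_i-J_j|,
\]
with $C$ independent of $N$. For large $N$, a backward trajectory can stay in $\tilde\Omega$ only if it lies in $\Sigma$, and then it lies in $h(B)$. The full learning dynamics therefore realize the target in $\tilde\Omega$.
\end{proof}

\end{document}
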